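# Minimax tests of k-monotonicity for Hölder densities observed with noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Z_i=Y_i+V_i$, $i=1,\dots,n$. The noise has a known law, ordinary smooth of integer order $r\ge0$. The density $g$ of the $Y_i$'s is supported by $[0,1]$ and lies in a Hölder ball of order $s$. We test whether $g$ is $k$-monotone, that is, whether $Y=XU$ with $U\sim\beta(1,k)$ independent of $X$. For $s\ge k$ and $1\le p<\infty$, the minimax separation rate in $\mathbb L^p$ is shown to be exactly
$$(\log n/n)^{s/(2s+2r+1)}(\log n)^{-2}.$$
Our lower bounds require a large enough ball and a mild tail condition on the noise. For $s<k$, $p=1$ and a bound on $\mathbb EX^{-k}$ under the null, we find two further regimes. Their rates are exact, apart from a factor $(\log\log n)^3$ in one regime when $k=1$. For $k\le s\le k+1$, one test attains the optimal rate without knowing $s$, and keeps its asymptotic level over all $k$-monotone densities with a given uniform bound. The main tool is a multiscale bound on the distance to the $k$-monotone densities by negative eigenvalues of $k\times k$ Toeplitz matrices.

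## 1. Introduction

Suppose that we observe
$$Z_i=Y_i+V_i,\qquad i=1,\dots,n.\tag{1}$$
The $Y_i$ are i.i.d. and nonnegative with unknown density $g$, the $V_i$ are i.i.d. with known law, and the two sequences are independent. Belomestny, Comte and Genon-Catalot (2016) assume further that $Y_i=X_iU_i$, where $X_i>0$ is independent of $U_i\sim\beta(1,k)$. In that case
$$g(y)=\int_0^\infty\frac{(x-y)_+^{k-1}}{(k-1)!}\,\mu(dx),\qquad \mu(dx)=k!\,x^{-k}\,\mathbb P_X(dx).\tag{2}$$
By Williamson (1956), formula (2) describes exactly the set $\mathcal M_k$ of $k$-monotone densities. These are the nonincreasing densities for $k=1$, as in the multiplicative censoring model of Vardi (1989), and the convex nonincreasing densities for $k=2$.

The Laguerre estimators of Belomestny et al. take (2) for granted. So do the shape-constrained estimators of Balabdaoui and Wellner (2007) and of Jongbloed and van der Meulen (2009). Yet every smooth compactly supported density has a representation (2) with a *signed* measure $\mu$. The empirical content of the model is therefore the sign of $\mu$. We ask how small a departure from the model can be detected from the data (1).

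Many tests of shape exist. Multiscale tests based on maxima of local statistics are due to Dümbgen and Spokoiny (2001), and to Schmidt-Hieber, Munk and Dümbgen (2013) in deconvolution. Benjrada, Durot and Lando (2026) study inference under noise for $k=1$.

The closest work is Juditsky and Nemirovski (2002). For Hölder signals in Gaussian white noise and $p<\infty$, they show that testing positivity, monotonicity or convexity in $\mathbb L^p$ is as hard as estimating the signal, up to a logarithmic factor which they do not determine. Similar logarithmic gaps appear in Blanchard, Carpentier and Gutzeit (2018) for the orthant, and in Cheng, Kane and Zheng (2024) for discrete monotone distributions. To our knowledge, the exact rate was unknown even for monotonicity or convexity without noise.

In this paper, we determine it for Hölder densities of order $s$ supported by $[0,1]$, and noise of integer order $r$ satisfying assumptions (N1)–(N2) below. Put
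$$\psi_n(t)=\Big(\frac{\log n}{n}\Big)^{t/(2t+2r+1)}\frac1{\log^2n},\qquad s_0=k\,\frac{4r+1}{4r+2}.\tag{3}$$
For large enough Hölder balls, the minimax separation rates are as follows.

| Smoothness | Distance | Rate |
|---|---|---|
| $s\ge k$ | $\mathbb L^p$, $1\le p<\infty$ | $\psi_n(s)$ |
| $s_0<s<k$ | $\mathbb L^1$ | $\psi_n(k)$ |
| $0<s\le s_0$ | $\mathbb L^1$ | $n^{-2s/(4s+4r+1)}$ |

The null hypothesis includes a bound on $\mathbb EX^{-k}$, which is automatic when $s\ge k-1$. One gap remains: in the second row with $k=1$, our upper bound exceeds the lower bound by a factor $(\log\log n)^3$.

In the first row, the rate is smaller than the usual estimation rate $n^{-s/(2s+2r+1)}$ by a factor of at least $(\log n)^{3/2}$. Violations of the model can thus be detected well below the accuracy with which $g$ can be estimated. In the second row, the rate does not depend on $s$. In the third, it is the classical rate for a simple null hypothesis (Ingster (1987), Butucea (2007)).

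The upper bounds have two ingredients. The first is Theorem 2.1, which controls the distance from $g$ to $\mathcal M_k$ through small local matrices that are linear in $g$. It comes from a decomposition of nonnegative Sobolev functions into nonnegative polynomial atoms. The second is an unbiased estimator of the trace of a Chebyshev polynomial of these matrices. A polynomial of degree $\log n$ has resolution $(\log n)^{-2}$ at the end of an interval, and this accounts for the last factor in (3).

The pairing of unbiased polynomial estimators with moment-matching priors goes back to Lepski, Nemirovski and Spokoiny (1999). See also Cai and Low (2011), Wu and Yang (2019) for Chebyshev extrapolation, and Kania et al. (2025) for tolerant testing. Our main lower bound follows the moment-matching strategy of Juditsky and Nemirovski.

Section 2 states the assumptions and introduces the local matrices. Sections 3 and 4 give upper and lower bounds for $s\ge k$ and $s<k$ respectively. Section 5 describes the adaptive test. The auxiliary results are proved in Section 6.

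## 2. About the hypotheses and the distance to k-monotone densities

### 2.1. Hypotheses and noise

Fix an integer $k\ge1$ and numbers $s>0$, $p\in[1,\infty)$, $\alpha\in(0,1)$. Let $\ell=\lceil s\rceil-1$. We denote by $\Sigma(s,D)$ the set of densities $g$ on $\mathbb R^+$ which vanish on $[1,\infty)$ and satisfy, for $x,y\ge0$,
$$|g^{(l)}(x)|\le D\quad(0\le l\le\ell),\qquad |g^{(\ell)}(x)-g^{(\ell)}(y)|\le D|x-y|^{s-\ell}.$$
With $d_p(g)=\inf_{g_0\in\mathcal M_k}\|g-g_0\|_{\mathbb L^p(\mathbb R^+)}$, we test
$$H_0:\ g\in\Sigma(s,D)\cap\mathcal M_k,\ \ \mu(\mathbb R^+)\le D\qquad\text{against}\qquad H_1(\rho):\ g\in\Sigma(s,D),\ \ d_p(g)\ge\rho .$$
Since $\mu(\mathbb R^+)=k!\,\mathbb EX^{-k}=|g^{(k-1)}(0+)|$, the bound on $\mu$ is redundant for $s\ge k-1$.

The *minimax separation* $\rho_n^*$ is the infimum of the $\rho$ for which some test has maximal errors of the two kinds adding up to at most $\alpha$.

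Let $\partial$ denote the distributional derivative on $\mathbb R$, and let $r\ge0$ be an integer. We consider two assumptions.

**(N1)** $\nu:=(1+\partial)^r\,\mathbb P_V$ is a finite signed measure, and $\nu*\tilde\nu=\delta_0$ for some finite signed measure $\tilde\nu$.

**(N2)** There is a constant $C$ such that $|\nu|([x,x+\frac14])\le C\,\mathbb P(x-\frac14\le V\le x+\frac12)$ for all $x\in\mathbb R$.

Conditions (28), (A1) and (A2) of Belomestny et al. imply (N1). Indeed, $\nu$ is then a nonzero multiple of $\delta_0$ plus an integrable function, its Fourier transform has no zero, and Wiener's lemma applies. Assumption (N2) is used only for lower bounds. Both assumptions hold for $V=0$ with $r=0$, for Gamma noise with integer shape $r$, and for Laplace noise with $r=2$. For bounded $V$, (N2) follows from (N1) by compactness.

Constants $c,C>0$ may depend on $k,r,s,p,D,\alpha$ and the noise law, and $n$ is taken large enough. For symmetric matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the usual order.

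### 2.2. Local matrices

Let $w\in C^k(\mathbb R)$ have compact support in $[0,\infty)$. For $g\in\mathcal M_k$, Fubini's theorem gives
$$\int g\,w^{(k)}=\int w\,d\mu.\tag{4}$$
The same holds for $g\in\Sigma(s,D)$ with $s\ge k$, where $\mu$ stands for the bounded function $(-1)^kg^{(k)}$.

Let $m=k+r+2$, and let $\phi$ be the $m$-fold convolution of $\mathbf 1_{[0,1]}$. This B-spline is of class $C^{k+r}$. Let $b\ge2$ be an integer depending only on $k$ and $p$, fixed in Section 6.1. For a level $j\ge0$ and a *cell* $Q=(j,i)$ with $i\in\mathbb Z$, put
$$h_j=b^{-j}/m,\qquad \phi_Q(x)=\phi(x/h_j-i),\qquad J_Q=[ih_j,(i+m)h_j].$$
The function $\phi_Q$ has support $J_Q$ and integral $h_j$. The $\phi_Q$ of one level sum to 1. The set $\mathcal Q_j=\{(j,i):0\le i<1/h_j\}$ has $1/h_j$ elements, each with $J_Q\subset[0,2]$.

Let $T_l$ be the Chebyshev polynomial of degree $l$, and let $T_l^Q$ be its affine transplant from $[-1,1]$ to $J_Q$. We define the $k\times k$ Toeplitz matrices
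$$\mathbf T_Q(x)=\big(T^Q_{|l-l'|}(x)\big)_{0\le l,l'<k},\qquad \mathbf H_Q=\mathbf H_Q(g)=h_j^{k-1}\int g\,(\phi_Q\mathbf T_Q)^{(k)}.\tag{5}$$
If $x\in J_Q$ corresponds to $\cos\vartheta\in[-1,1]$, then $u^t\mathbf T_Q(x)u=|\sum_lu_le^{il\vartheta}|^2$ for $u\in\mathbb R^k$. Hence $0\preceq\mathbf T_Q\preceq k\mathbf I$ on $J_Q$. Whenever (4) applies,
$$\mathbf H_Q=h_j^{k-1}\int\phi_Q\mathbf T_Q\,d\mu,\qquad \operatorname{tr}\mathbf H_Q=k\,h_j^{k-1}\int\phi_Q\,d\mu.\tag{6}$$
In particular, $\mathbf H_Q\succeq0$ for $g\in\mathcal M_k$. We measure the failure of this property by
$$\delta_Q=\max\{0,-\lambda_{\min}(\mathbf H_Q)\},\qquad \Delta_j=\Big(h_j\sum_{Q\in\mathcal Q_j}\delta_Q^p\Big)^{1/p}.$$

**Theorem 2.1.** *For every density $g\le D$ supported by $[0,1]$,*
$$c\,\sup_{j\ge0}\Delta_j\le d_p(g)\le C\sum_{j\ge0}\Delta_j .$$

### 2.3. Estimation of the local matrices and of their polynomials

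For upper bounds, we assume (N1) and $g\le D$. We use two independent samples of size $n$, which does not affect the rates.

For compactly supported $\omega\in C^r(\mathbb R)$, assumption (N1) gives
$$\int g\,\omega=\mathbb E\chi_\omega(Z),\qquad \chi_\omega(z)=\int[(1-\partial)^r\omega](z+x)\,\tilde\nu(dx).\tag{7}$$
Applying this entrywise to (5), we obtain symmetric matrices $\boldsymbol\chi_Q(z)$ with $\mathbb E\boldsymbol\chi_Q(Z)=\mathbf H_Q$ and $\|\boldsymbol\chi_Q(z)\|\le Ch_j^{-r-1}|\tilde\nu|(J_Q-z)$. The intervals $J_Q$ have bounded overlap, and the density of $Z$ is at most $D$. Therefore
$$\sup_z\sum_{Q\in\mathcal Q_j}\|\boldsymbol\chi_Q(z)\|\le Ch_j^{-r-1},\qquad \mathbb E\|\boldsymbol\chi_Q(Z)\|\le Ch_j^{-r},\qquad \mathbb E\|\boldsymbol\chi_Q(Z)\|^2\le Ch_j^{-2r-1}.\tag{8}$$

For large enough constants $C_1,C_2\ge1$, put
$$\sigma_j^2=C_1h_j^{-2r-1}/n,\qquad \tau_j=C_2\,\sigma_j\sqrt{\log n}.$$
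Let $\hat{\mathbf H}_Q$ be the mean of $\boldsymbol\chi_Q$ over the first sample. By Bernstein's inequality and a union bound, the event
$$\Omega=\big\{\|\hat{\mathbf H}_Q-\mathbf H_Q\|\le\tau_j\ \text{ for all }Q\in\mathcal Q_j\text{ and all }j\text{ with }h_j\ge n^{-1/2}\big\}\tag{9}$$
has probability at least $1-C/n$.

The second sample is used to estimate polynomials. Let $G_Q$ be a polynomial of degree $L\le n/2$ on symmetric matrices. Let $\mathbb U_l$ denote the average over ordered $l$-tuples of distinct observations, and set
$$\hat G_Q=\sum_{l=0}^L\frac1{l!}\,\mathbb U_l\Big\{G_Q^{(l)}(0)\big[\boldsymbol\chi_Q(Z_{i_1}),\dots,\boldsymbol\chi_Q(Z_{i_l})\big]\Big\}.\tag{10}$$
This is an unbiased estimator of $G_Q(\mathbf H_Q)$.

**Lemma 2.1.** *Suppose that $|G_Q^{(l)}(\mathbf H_Q)[\mathbf E_1,\dots,\mathbf E_l]|\le a_{Q,l}\prod_i\|\mathbf E_i\|$ for $Q\in\mathcal Q_j$, $1\le l\le L$ and all symmetric $\mathbf E_i$. Then*
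$$\operatorname{Var}\Big(\sum_{Q\in\mathcal Q_j}\hat G_Q\Big)\le\sum_{l=1}^L\frac{\sigma_j^{2l}}{l!}\sum_{Q\in\mathcal Q_j}a_{Q,l}^2 .$$

## 3. Test of k-monotonicity when s ≥ k

### 3.1. The Chebyshev statistic

Let $F_L(x)=1+T_L(1-2x)$. Then $0\le F_L\le2$ on $[0,1]$. On $(1,\infty)$, $F_L$ is negative for odd $L$ and positive for even $L$. The classical expansion
$$T_L(1+2x)=\sum_{l=0}^L\frac{(4x)^l}{(2l)!}\prod_{i=0}^{l-1}(L^2-i^2)\tag{11}$$
gives, on keeping the terms $l=0$ and $l=\lceil p\rceil$,
$$F_L(-x)\ge c\,(L^2x)^p,\qquad x\ge0,\quad L\ge2\lceil p\rceil.\tag{12}$$

Fix $t\ge k$ and a level $j_*$, and write $h_*=h_{j_*}$, $\tau_*=\tau_{j_*}$. We require
$$n^{-1/3}\le h_*\le n^{-1/(2t+2r+2)}.\tag{13}$$
A level $j$ is called *critical* if $|j-j_*|\le j_n:=\lceil4\log_b\log n\rceil$. Critical levels satisfy $n^{-1/2}\le h_j\le n^{-1/(2t+2r+3)}$.

For a critical level, let $L_j$ be an integer of prescribed parity within distance 1 of $c_1\log n/(1+|j-j_*|)$, where $c_1>0$ is a small constant. Put $\Lambda_j=2k\,b^{(k+r+1)|j-j_*|}$.

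Suppose that the first sample provides a centre $\bar{\mathbf H}_Q$ and a radius $R_Q$ for each $Q\in\mathcal Q_j$, with
$$\bar{\mathbf H}_Q\succeq-R_Q\mathbf I,\qquad \tau_j/\Lambda_j\le R_Q\le\Lambda_j\tau_j.\tag{14}$$
A cell is *retained* if $\|\hat{\mathbf H}_Q-\bar{\mathbf H}_Q\|\le R_Q+\tau_j$. With $\mathbf B_Q=\bar{\mathbf H}_Q+2R_Q\mathbf I$, we define
$$G_Q(\mathbf H)=h_jR_Q^p\operatorname{tr}F_{L_j}\big(\mathbf B_Q^{-1/2}\mathbf H\,\mathbf B_Q^{-1/2}\big),\qquad S_j=\sum_{Q\text{ retained}}\hat G_Q,\qquad \bar R_j^p=h_j\sum_{Q\in\mathcal Q_j}R_Q^p .$$
We say that *level $j$ rejects* if $S_j>(2k+1)\bar R_j^p$.

**Proposition 3.1.** *Let $g\le D$ and let $c_1$ be small enough. Condition on a first sample in $\Omega$ for which (14) holds. With conditional probability at least $1-n^{-c}$, the following statements hold.*

*(i) Suppose that $g\in\mathcal M_k$, and that either $L_j$ is odd or $\mathbf H_Q\preceq\mathbf B_Q$ for all $Q$. Then level $j$ does not reject.*

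*(ii) Suppose that all cells are retained, and that for each cell either $\|\mathbf H_Q-\bar{\mathbf H}_Q\|\le R_Q$, or $\bar{\mathbf H}_Q=0$ and $L_j$ is even. If level $j$ does not reject, then*
$$\Delta_j\le C\,\bar R_j\,(1+|j-j_*|)^2/\log^2n .$$

### 3.2. Upper bound

Let $s\ge k$. Choose $K\in C_c^\infty(0,1)$ with $\int K=1$ and $\int x^lK(x)\,dx=0$ for $1\le l<s-k$. When $s\le k+1$, we take $K\ge0$.

For $x\in[0,2]$, let $K_x(y)=h_*^{-1}K((y-x)/h_*)$. Let $\hat\mu(x)$ be the mean over the first sample of the function (7) with $\omega=K_x^{(k)}$. By (4), $\mathbb E\hat\mu(x)=\int K_x\,d\mu$.

The summands of $\hat\mu(x)$ are bounded by $Ch_*^{-k-r-1}$ and have variance at most $Ch_*^{-2k-2r-1}$. They are Lipschitz in $x$ with constant $Ch_*^{-k-r-2}$. Bernstein's inequality on a grid of polynomial size shows that, for $C_2$ large enough, the event
$$\Omega_*=\Omega\cap\Big\{\sup_{[0,2]}|\hat\mu-\mathbb E\hat\mu|\le h_*^{-k}\tau_*\Big\}\tag{15}$$
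has probability at least $1-C/n$.

For $Q\in\mathcal Q_j$, we use the following centres and radii $R_Q=R_j$:
$$(\bar{\mathbf H}_Q,R_j)=\begin{cases}(\hat{\mathbf H}_Q,\ \tau_j),&j\le j_*,\\[2pt] \big(h_j^{k-1}\int\phi_Q\mathbf T_Q\,\hat\mu,\ \ 2k(h_j/h_*)^k\tau_*\big),&j>j_*.\end{cases}\tag{16}$$
In both cases, $R_j\le2k\tau_*b^{-|j-j_*|/2}$. The test $\Psi(j_*)$ has two steps.

1. Reject if $\lambda_{\min}(\hat{\mathbf H}_Q)<-\tau_j$ for some $Q\in\mathcal Q_j$ with $j\le j_*$, or if $\min_{[0,2]}\hat\mu<-2h_*^{-k}\tau_*$.
2. Otherwise, (14) holds at every level. Reject if some critical level rejects, using odd degrees $L_j$.

**Theorem 3.1.** *Assume (N1), $s\ge k$ and $1\le p<\infty$. Take $t=s$, and let $j_*$ be the smallest level with $2\|K\|_1Dh_j^s\le\tau_j$. Both error probabilities of $\Psi(j_*)$ for $H_0$ against $H_1(C\psi_n(s))$ are at most $n^{-c}$. In particular, $\rho_n^*\le C\psi_n(s)$.*

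**Proof of Theorem 3.1.** We have $h_*\asymp(\log n/n)^{1/(2s+2r+1)}$. Thus (13) holds and $\tau_*/\log^2n\asymp\psi_n(s)$. We work on $\Omega_*$, outside the $O(\log\log n)$ exceptional events of Proposition 3.1.

Let $g\in\Sigma(s,D)$. Taylor's formula gives $|\mathbb E\hat\mu-\mu|\le2\|K\|_1Dh_*^{s-k}$ almost everywhere, so $|\hat\mu-\mu|\le2h_*^{-k}\tau_*$. By (6) and (9), $\|\mathbf H_Q-\bar{\mathbf H}_Q\|\le R_j$ at every level. In particular, all cells of critical levels are retained.

Under $H_0$, we have $\mu\ge0$ and $\mathbf H_Q\succeq0$, so Step 1 does not reject. Neither does Step 2, by Proposition 3.1(i).

Now suppose only that $g\in\Sigma(s,D)$ and that the test accepts. By (14), $\delta_Q\le2R_j$ for all cells. We use this bound at the noncritical levels, and Proposition 3.1(ii) at the critical ones. Theorem 2.1 then gives
$$d_p(g)\le C\tau_*\sum_{l>j_n}b^{-l/2}+\frac{C\tau_*}{\log^2n}\sum_{l\ge0}(1+l)^2b^{-l/2}\le C'\psi_n(s).$$
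Hence the test rejects whenever $d_p(g)>C'\psi_n(s)$. $\square$

### 3.3. Lower bound

We state the result for all $s$, since it is also used in Section 4.

**Theorem 3.2.** *Assume (N1)–(N2), $s>0$ and $1\le p<\infty$, and let $t=\max(s,k)$. There is $D_0=D_0(k,r,s)$ such that $\rho_n^*\ge c\,\psi_n(t)$ for $D\ge D_0$.*

Let $g^\circ$ be a fixed density of the form (2), whose measure $\mu$ has a smooth density with compact support in $(3/4,1)$. It is bounded away from zero on $[0,3/4]$. Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $\int\zeta=0$.

For an integer $N$, let $h=1/(4N)$ and $x_i=1/4+(i-1)h$, $1\le i\le N$. For a function $u$, write $u_{[i]}(x)=u((x-x_i)/h)$. Given $a>0$, define
$$\omega_i=a\,h^{k+r}(1+\partial)^r\zeta_{[i]},\qquad \theta_h=(-1)^k(h+\partial)^r\zeta^{(k)}.\tag{17}$$
Then $\int\omega_i=0$, $|\omega_i|\le Cah^k$ and $(-1)^k\omega_i^{(k)}=a(\theta_h)_{[i]}$. As $h\to0$, $\theta_h$ converges uniformly to $\theta_0$, which takes both signs.

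**Lemma 3.1.** *(i) Let $c'>0$. Suppose that a smooth density $g$ satisfies $(-1)^kg^{(k)}\le-\epsilon$ on at least $N/4$ disjoint subintervals of $(0,1)$ of length $c'h$. Then $d_p(g)\ge c\,\epsilon h^k$, where $c$ also depends on $c'$.*

*(ii) Let $g\ge g^\circ/4$ be a density, $f=g*\mathbb P_V$ and $u_i=\omega_i*\mathbb P_V$. For all $\xi\in\mathbb R^N$,*
$$\int\Big(\sum_i\xi_iu_i\Big)^2\Big/f\le Ca^2h^{2k+2r+1}\sum_i\xi_i^2 .$$

**Lemma 3.2.** *For each $L\ge1$, there are probability measures $\Pi_0$ on $[0,1]$ and $\Pi_1$ on $[-1,1]$ with the same moments up to order $L$, such that $\Pi_1(\{-L^{-2}\})\ge1/3$.*

**Proof of Theorem 3.2.** Take $h\asymp(\log n/n)^{1/(2t+2r+1)}$, $L=\lceil2\log n\rceil$ and $a=a_0h^{t-k}$, where $a_0\le1$ is a small constant.

Choose an interval $I$ on which $\theta_h\ge c$ for all small $h$. Choose a nonnegative $\beta\in C_c^\infty(0,1)$ which vanishes on a subinterval $I'$ of $I$, and satisfies $\beta\ge|\theta_h|$ outside $I$ for all small $h$. Let $g^\beta$ be the function (2) with $\mu=a\sum_i\beta_{[i]}$. For small $a_0$, we have $\lambda:=1-\int g^\beta\ge1/2$. Set
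$$g_\xi=\lambda g^\circ+g^\beta+\sum_{i=1}^N\xi_i\omega_i,\qquad \xi\in[-1,1]^N .$$
For large $n$, $g_\xi$ is a density and $g_\xi\ge g^\circ/4$. On $[0,3/4]$,
$$(-1)^kg_\xi^{(k)}=a_0h^{t-k}\sum_i(\beta+\xi_i\theta_h)_{[i]} .$$
These bumps have disjoint supports. Hence, for $D_0$ large enough, $g_\xi\in\Sigma(s,D_0)$ and $\int|g_\xi^{(k)}|\le D_0$. If $\xi\in[0,1]^N$, then $\beta+\xi_i\theta_h\ge0$ for all $i$, so $g_\xi$ satisfies $H_0$.

Under $\Pi_1^{\otimes N}$, with probability tending to 1, at least $N/4$ coordinates equal $-L^{-2}$. For each of them, $(-1)^kg_\xi^{(k)}\le-caL^{-2}$ on $x_i+hI'$. Lemma 3.1(i) then gives
$$d_p(g_\xi)\ge c\,h^t/L^2\ge c'\psi_n(t).$$

It remains to show that the priors $\Pi_0^{\otimes N}$ and $\Pi_1^{\otimes N}$ give indistinguishable laws to the sample. We change the prior of one coordinate $i$ at a time, and condition on the other coordinates. Let $f$ be the density of $Z$ when $\xi_i=0$. Then $|u_i|\le f$ and $\int u_i=0$. The likelihood ratio with respect to $f^{\otimes n}$ is
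$$\prod_{l=1}^n\Big(1+\xi_i\frac{u_i}{f}(Z_l)\Big)=\sum_{l=0}^n\xi_i^l\,e_l .$$
The variables $e_l$ are orthogonal under $f^{\otimes n}$, with $\mathbb Ee_l^2=\binom nl(\int u_i^2/f)^l$. By Lemma 3.1(ii), $n\int u_i^2/f\le Ca_0^2\log n\le e^{-2}L$ for small $a_0$.

The terms with $l\le L$ cancel between the two priors. The squared $\mathbb L^1$ distance between the two conditional mixtures is therefore at most
$$4\sum_{l>L}\frac{(e^{-2}L)^l}{l!}\le4\sum_{l>L}e^{-l}\le Cn^{-2}.$$
Summing over the $N$ coordinates, the total variation between the full mixtures is at most $CN/n\to0$. So the sum of the two errors of any test at separation $c'\psi_n(t)$ is at least $1-o(1)$. $\square$

## 4. Test of k-monotonicity when s < k

### 4.1. Upper bound

In this section $p=1$ and $t=k$. Let $j_*$ be the smallest level with $h_j^k\le\tau_j$. Then (13) holds and $\tau_*\asymp h_*^k\asymp\psi_n(k)\log^2n$. Put $h_\circ=n^{-2/(4s+4r+1)}$.

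Smoothness no longer provides useful radii at the levels $j>j_*$. We obtain them instead from the positivity of $\mu$ under $H_0$. The test rejects as soon as one of the following steps does.

**Step 1 (levels $j\le j_*$).** Reject if $\lambda_{\min}(\hat{\mathbf H}_Q)<-\tau_j$ for some cell of these levels. Otherwise, reject if a critical level $j\le j_*$ rejects, with the choice (16) and odd degree.

**Step 2 (local masses).** Put $\hat M_{Q'}=h_*^{1-k}(\|\hat{\mathbf H}_{Q'}\|+\tau_*)$ for $Q'\in\mathcal Q_{j_*}$. Reject unless
$$\sum_{Q'\in\mathcal Q_{j_*}}\hat M_{Q'}\le kD+2h_*^{-k}\tau_* .\tag{18}$$
For the boundary cells $Q'=(j_*,i)$ with $-m<i<0$, put $\hat M_{Q'}=D$. For $j>j_*$ and $Q\in\mathcal Q_j$, define
$$R_Q^0=k\,h_j^{k-1}\sum_{Q':\,J_{Q'}\cap J_Q\ne\emptyset}\hat M_{Q'},$$
where $Q'$ runs over $\mathcal Q_{j_*}$ and the boundary cells. Each $J_{Q'}$ meets at most $Ch_*/h_j$ of the $J_Q$. So (18) implies
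$$R_Q^0\ge(h_j/h_*)^{k-1}\tau_*,\qquad h_j\sum_{Q\in\mathcal Q_j}R_Q^0\le Ch_j^{k-1}h_* .\tag{19}$$

**Step 3 (critical levels $j>j_*$).** Take $(\bar{\mathbf H}_Q,R_Q)=(0,R_Q^0)$ if $R_Q^0<\tau_j$, and $(\hat{\mathbf H}_Q,\tau_j)$ otherwise. Reject if some cell is not retained or has $\lambda_{\min}(\bar{\mathbf H}_Q)<-R_Q$. Otherwise (14) holds, and we reject if one of these levels rejects with even degree.

**Step 4 (levels $j>j_*+j_n$ with $h_j\ge h_\circ$).** For a large constant $\kappa\ge1$, put
$$\kappa_j=\kappa(h_j/h_\circ)^{1/4},\qquad \gamma_j^2=\kappa_jh_j^{1/2}\sigma_j^2,\qquad \beta_j=h_j^{k-1/2}h_*^{1/2},\qquad W_Q=(h_j/h_*)^{1/2}R_Q^0+\gamma_j .$$
Let $S_j'=\sum_{Q\in\mathcal Q_j}\hat G_Q$, where now $G_Q(\mathbf H)=h_j\operatorname{tr}(\mathbf H^2)/W_Q$. Reject if $S_j'>2(kD\beta_j+\gamma_j)$ for some $j$.

**Theorem 4.1.** *Assume (N1), $0<s<k$ and $p=1$. Let $\ell_n=1$ if $k\ge2$, and $\ell_n=(\log\log n)^3$ if $k=1$. Then*
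$$\rho_n^*\le C\big(\ell_n\psi_n(k)+n^{-2s/(4s+4r+1)}\big).$$

**Proof of Theorem 4.1.** Let $\bar S_j=h_j\sum_Q\operatorname{tr}(\mathbf H_Q^2)/W_Q$ be the mean of $S_j'$ given the first sample. We apply Lemma 2.1 with $a_{Q,1}=2kh_j\|\mathbf H_Q\|/W_Q$ and $a_{Q,2}=2kh_j/W_Q$. The conditional variance of $S_j'$ is at most
$$4k^2\Big(\frac{h_j\sigma_j^2\bar S_j}{\gamma_j}+\frac{h_j\sigma_j^4}{\gamma_j^2}\Big)\le\frac{4k^2}{\kappa_j}(\bar S_j+\gamma_j)^2 .$$
By Chebyshev's inequality, outside an event of probability $C/\kappa\le\alpha/4$, we have $|S_j'-\bar S_j|\le(\bar S_j+\gamma_j)/2$ at all levels of Step 4. We work on $\Omega$, outside this event and the exceptional events of Proposition 3.1.

*Under $H_0$.* Step 1 does not reject, by (9) and Proposition 3.1(i). By (6) and $\mu(\mathbb R^+)\le D$, inequality (18) holds and $\int\phi_{Q'}\,d\mu\le\hat M_{Q'}$. The functions $\phi_{Q'}$ sum to 1 on the support of $\mu$, so
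$$\|\mathbf H_Q\|\le\operatorname{tr}\mathbf H_Q\le kh_j^{k-1}\mu(J_Q)\le R_Q^0 .$$
In Step 3, therefore, $\|\mathbf H_Q-\bar{\mathbf H}_Q\|\le R_Q$ for every cell. The preliminary checks of that step are passed, and Proposition 3.1(i) applies. In Step 4,
$$\bar S_j\le(h_*/h_j)^{1/2}\,h_j\sum_Q\operatorname{tr}\mathbf H_Q\le kD\beta_j .$$
Thus the test accepts.

*When $g\in\Sigma(s,D)$ and the test accepts.* We bound $\sum_j\Delta_j$ over four groups of levels.

The levels $j\le j_*$ contribute at most $C\psi_n(k)$, as in the proof of Theorem 3.1.

By Proposition 3.1(ii) and (19), the levels of Step 3 contribute at most
$$\frac{Ch_*^k}{\log^2n}\sum_{l=1}^{j_n}(1+l)^2b^{-(k-1)l}\le C\ell_n\psi_n(k).$$

At a level of Step 4, acceptance gives $\bar S_j\le C(\beta_j+\gamma_j)$. By the Cauchy–Schwarz inequality and (19),
$$\Delta_j\le h_j\sum_Q\|\mathbf H_Q\|\le\Big(\bar S_j\cdot h_j\sum_QW_Q\Big)^{1/2}\le C(\beta_j+\gamma_j).$$
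Here $\beta_j\le h_*^kb^{-(j-j_*)/2}$ and $\gamma_j^2=C_1\kappa\,(h_j/h_\circ)^{-2r-1/4}h_\circ^{2s}$. These levels therefore contribute at most $C(\psi_n(k)+h_\circ^s)$.

All remaining levels have $h_j<h_\circ$. The integral (5) vanishes on polynomials of degree less than $k$, so Taylor's formula gives $\|\mathbf H_Q\|\le Ch_j^s$. These levels contribute at most $Ch_\circ^s$.

Theorem 2.1 now yields $d_1(g)\le C(\ell_n\psi_n(k)+h_\circ^s)$. $\square$

### 4.2. Lower bound

**Theorem 4.2.** *Assume (N1)–(N2), $0<s<k$, $p=1$ and $D\ge D_0(k,r,s)$, with $D_0$ large enough. Then*
$$\rho_n^*\ge c\big(\psi_n(k)+n^{-2s/(4s+4r+1)}\big).$$

**Proof of Theorem 4.2.** The first term is given by Theorem 3.2. For the second, we use Ingster's random signs.

Take $h\asymp h_\circ$ and $a=a_0h^{s-k}$ in (17). Set $g_\xi=g^\circ+\sum_i\xi_i\omega_i$, with $\xi$ uniform on $\{-1,1\}^N$. For large $n$ and $D_0$, the density $g^\circ$ satisfies $H_0$ and $g_\xi\in\Sigma(s,D_0)$. Since $\theta_0$ takes both signs, Lemma 3.1(i) gives $d_1(g_\xi)\ge ca_0h^s$ for every $\xi$.

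Let $f=g^\circ*\mathbb P_V$ and $\Gamma=(\int u_iu_{i'}/f)_{i,i'}$. By Lemma 3.1(ii), $\|\Gamma\|\le Ca_0^2h^{2s+2r+1}$. Let $\xi'$ be an independent copy of $\xi$. The $\chi^2$ divergence of the mixture from $f^{\otimes n}$ satisfies
$$1+\chi^2=\mathbb E(1+\xi^t\Gamma\xi')^n\le\mathbb E\,e^{n\xi^t\Gamma\xi'}\le e^{n^2N\|\Gamma\|^2/2}\le e^{Ca_0^4}.$$
For small $a_0$, the sum of the two errors of any test exceeds $\alpha$. $\square$

The exponents $2s/(4s+4r+1)$ and $k/(2k+2r+1)$ coincide at $s=s_0$. At that point, $\ell_n\psi_n(k)$ is the smaller of the two terms in Theorem 4.1. Theorems 4.1 and 4.2 thus give the last two rows of the table in Section 1.

## 5. Adaptive procedure

For $s\le k+1$, the kernel $K$ can be chosen nonnegative and independent of $s$. The level of $\Psi(j_*)$ then no longer relies on smoothness. Take $t=k+1$, and let $\tilde\Psi$ reject when $\Psi(j_*)$ rejects for some $j_*$ satisfying (13). This test does not depend on $s$.

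**Theorem 5.1.** *Assume (N1) and $1\le p<\infty$. Then*
$$\sup\big\{\mathbb P_g(\tilde\Psi\text{ rejects}):g\in\mathcal M_k,\ g\le D\big\}\le n^{-c}.$$
*Moreover, for every $s\in[k,k+1]$, the error of the second kind of $\tilde\Psi$ on $H_1(C\psi_n(s))$ is at most $n^{-c}$.*

**Proof of Theorem 5.1.** Let $g\in\mathcal M_k$ with $g\le D$. No smoothness or support condition is imposed. We have $\mathbf H_Q\succeq0$ and $\mathbb E\hat\mu(x)=\int K_x\,d\mu\ge0$. On $\Omega_*$, Step 1 of $\Psi(j_*)$ therefore does not reject. The degrees are odd, so Proposition 3.1(i) applies to Step 2. A union bound over the $O(\log n)$ values of $j_*$ proves the first claim.

For $s\in[k,k+1]$, the level $j_*$ chosen in Theorem 3.1 satisfies (13) with $t=k+1$. The proof of that theorem applies unchanged and gives the second claim. $\square$

In this range, the order of the rate is unaffected when $s$ is unknown, or when smoothness is dropped from the null hypothesis.

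## 6. Proofs

### 6.1. Proof of Theorem 2.1

For $g_0\in\mathcal M_k$, we have $\mathbf H_Q(g_0)\succeq0$. Hence
$$\delta_Q\le\|\mathbf H_Q(g-g_0)\|\le Ch_j^{-1/p}\|g-g_0\|_{\mathbb L^p(J_Q)} .$$
This gives the left inequality. The right inequality relies on approximation in relative error.

**Lemma 6.1.** *Let $w\ge0$ on a compact interval $J$, with $w^{(k-1)}$ absolutely continuous. Suppose that $|J|^{k-1}\int_J|w^{(k)}|\le e$, and that $M=\max_Jw$ is positive and at least $2e$. Then there is a polynomial $P$ of degree less than $k$ with $|w-P|\le(2e/M)\,w$ on $J$.*

*Proof.* By scaling, assume $J=[0,1]$. By adding a constant to $w$ and letting it tend to zero, assume $w>0$.

Let $P$ minimize $\eta=\|(w-P)/w\|_\infty$, and suppose $\eta>0$. By Chebyshev's alternation theorem (DeVore and Lorentz (1993), Chapter 3), there are points $x_0<\dots<x_k$ at which $(w-P)/w$ equals $\pm\eta$ with alternating signs. The divided difference of order $k$ annihilates $P$, so
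$$|w[x_0,\dots,x_k]|=\eta\sum_{i=0}^k\frac{w(x_i)}{\prod_{l\ne i}|x_i-x_l|}.$$

Divided differences of order $k-1$ are values of $w^{(k-1)}/(k-1)!$. The left side is therefore at most $e/(x_k-x_0)$.

Let $\mathcal Lw$ be the polynomial of degree less than $k$ which interpolates $w$ at $x_0,\dots,x_{k-1}$. On the right side, drop the term $i=k$ and use $|x_i-x_k|\le x_k-x_0$. By Lagrange's formula, the right side is at least $\eta\|\mathcal Lw\|_\infty/(x_k-x_0)$.

By Rolle's theorem, each derivative of $w-\mathcal Lw$ of order less than $k$ has a zero. Successive integrations give $\|w-\mathcal Lw\|_\infty\le e$. Thus $\eta(M-e)\le e$, and $\eta\le2e/M$. $\square$

**Step 1: duality.** Let $q$ be the exponent conjugate to $p$. Let $\mathcal C$ be the convex cone in $\mathbb L^p(0,2)$ generated by the functions $y\mapsto(x-y)_+^{k-1}$, $0<x\le2$.

If $u\in\mathcal C$ and $\|g-u\|_p\le1/4$, then $u/\int u$ belongs to $\mathcal M_k$ and lies within $C\|g-u\|_p$ of $g$. Since also $d_p(g)\le C$, we get $d_p(g)\le C\operatorname{dist}(g,\mathcal C)$.

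By the Hahn–Banach theorem, $\operatorname{dist}(g,\mathcal C)=-\int gv$ for some $v$ with $\|v\|_{\mathbb L^q(0,2)}\le1$ and
$$w(x):=\int_0^x\frac{(x-y)^{k-1}}{(k-1)!}\,v(y)\,dy\ge0,\qquad 0\le x\le2 .$$
Extend $v$ and $w$ by zero to the negative axis, so that $w^{(k)}=v$ on $(-\infty,2]$. It remains to prove that $-\int gw^{(k)}\le C\sum_j\Delta_j$.

**Step 2: polynomial minorants.** Consider all cells whose left endpoint is less than 1, and put
$$e_Q=|J_Q|^{k-1+1/p}\|v\|_{\mathbb L^q(J_Q)},\qquad M_Q=\max_{J_Q}w,\qquad \eta_Q=2e_Q/M_Q .$$
If $M_Q=0$ or $\eta_Q>1/2$, let $P_Q=0$. Otherwise, let $P_Q$ be $1-2\eta_Q$ times the polynomial given by Lemma 6.1. In this second case, $P_Q\ge0$ on $J_Q$ and
$$(1-3\eta_Q)\,w\le P_Q\le(1-\eta_Q)\,w\quad\text{on }J_Q.\tag{20}$$
In both cases,
$$0\le P_Q\le w\le P_Q+6e_Q\quad\text{on }J_Q.\tag{21}$$
If the left endpoint of $J_Q$ is negative, then $w$ vanishes on a subinterval of $J_Q$, and (21) forces $P_Q=0$.

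**Step 3: the minorants increase with the level.** Let $Q$ and $Q'$ have levels $j$ and $j-1$, with $J_Q\subset J_{Q'}$. We claim that $P_{Q'}\le P_Q$ on $J_Q$. We may assume $P_{Q'}\ne0$, so that $e_{Q'}\le M_{Q'}/4$.

By Lagrange interpolation on $J_Q$, there is $C_k\ge1$ such that $\max_{J_{Q'}}|P|\le C_kb^{k-1}\max_{J_Q}|P|$ for all polynomials $P$ of degree less than $k$. We now fix the integer $b\ge(6C_k)^p$.

Let $\mathcal T$ be the Taylor polynomial of $w$ of degree $k-1$ at a point of $J_Q$. Then $|w-\mathcal T|\le e_{Q'}$ on $J_{Q'}$, and $|w-\mathcal T|\le e_Q$ on $J_Q$. Also $e_Q\le b^{1-k-1/p}e_{Q'}$. Therefore
$$M_Q\ge\frac{3\,b^{1-k}}{4C_k}M_{Q'}-e_Q\ge\frac{b^{1-k}}{2C_k}M_{Q'},\qquad \eta_Q\le2C_kb^{-1/p}\eta_{Q'}\le\frac{\eta_{Q'}}3 .$$
By (20), $P_{Q'}\le(1-\eta_{Q'})w\le(1-3\eta_Q)w\le P_Q$ on $J_Q$, as claimed.

**Step 4: decomposition into nonnegative atoms.** Let $w_j=\sum_{Q\in\mathcal Q_j}\phi_QP_Q$. On $[0,1]$, we have $w-w_j=\sum_Q\phi_Q(w-P_Q)$, where the sum includes the cells with negative index. By (21), $w_j\to w$ uniformly on $[0,1]$.

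Compare $w$ and $P_Q$ with a Taylor polynomial of $w$ on $J_Q$, and apply Markov's inequality for polynomials. This gives $|(w-P_Q)^{(l)}|\le Ch_j^{-l}e_Q$ on $J_Q$ for $l<k$. Hence
$$\big\|(\phi_Q(w-P_Q))^{(k)}\big\|_q\le C\|v\|_{\mathbb L^q(J_Q)},$$
and $w_j^{(k)}$ is bounded in $\mathbb L^q(0,1)$. Since $C_c^\infty(0,1)$ is dense in $\mathbb L^p(0,1)$, it follows that $\int gw_j^{(k)}\to\int gw^{(k)}$.

The B-splines of consecutive levels satisfy a refinement equation $\phi_{Q'}=\sum_Qc_{Q'Q}\phi_Q$. The coefficients are nonnegative, vanish unless $J_Q\subset J_{Q'}$, and satisfy $\sum_{Q'}c_{Q'Q}=1$. So, on $[0,1]$,
$$w_j-w_{j-1}=\sum_{Q\in\mathcal Q_j}\phi_Q\pi_Q,\qquad \pi_Q=\sum_{Q'}c_{Q'Q}(P_Q-P_{Q'}).$$
At level 0, we put $w_{-1}=0$ and $\pi_Q=P_Q$. By Step 3 and (21), the polynomial $\pi_Q$ has degree less than $k$ and satisfies
$$0\le\pi_Q\le Ch_j^{k-1+1/p}\|v\|_{\mathbb L^q(J_Q^*)}\quad\text{on }J_Q.$$
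Here $J_Q^*$ is the union of the intervals $J_{Q'}\supset J_Q$ of level $j-1$, and $J_Q^*=[0,2]$ at level 0. At each level, these sets have bounded overlap.

**Step 5: conclusion.** The Fejér–Riesz theorem states that a nonnegative cosine polynomial of degree less than $k$ equals $|\sum_{l<k}u_le^{il\vartheta}|^2$ for some real $u_l$. Thus $\pi_Q=u^t\mathbf T_Qu$ for some $u\in\mathbb R^k$. Averaging over $\vartheta$ gives $|u|^2\le\max_{J_Q}\pi_Q$. By (5),
$$-\int g\,(\phi_Q\pi_Q)^{(k)}=-h_j^{1-k}\,u^t\mathbf H_Qu\le C\,h_j^{1/p}\,\delta_Q\,\|v\|_{\mathbb L^q(J_Q^*)} .$$
By Hölder's inequality, the sum over $Q\in\mathcal Q_j$ is at most $C\Delta_j$. Summing over $j$ and using Step 4 completes the proof. $\square$

### 6.2. Proof of Lemma 2.1

In (10), replace $G_Q^{(l)}(0)$ by $G_Q^{(l)}(\mathbf M)$ and $\boldsymbol\chi_Q$ by $\boldsymbol\chi_Q-\mathbf M$. The derivative of the resulting sum with respect to $\mathbf M$ telescopes to zero. The sum therefore does not depend on $\mathbf M$, and we may take $\mathbf M=\mathbf H_Q$.

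The terms of different orders are then orthogonal, completely degenerate U-statistics. Centring each argument is an orthogonal projection in $\mathbb L^2$, so the variance is at most
$$\sum_{l=1}^L\frac1{(l!)^2\binom nl}\;\mathbb E\Big(\sum_Qa_{Q,l}\prod_{i=1}^l\|\boldsymbol\chi_Q(Z_i)\|\Big)^2 .$$
By the Cauchy–Schwarz inequality, the square is at most
$$\Big(\sum_Q\|\boldsymbol\chi_Q(Z_1)\|\Big)\sum_Qa_{Q,l}^2\,\|\boldsymbol\chi_Q(Z_1)\|\prod_{i=2}^l\|\boldsymbol\chi_Q(Z_i)\|^2 .$$
By (8), its expectation is at most $(Ch_j^{-2r-1})^l\sum_Qa_{Q,l}^2$. Finally, $l!\binom nl\ge(n/2)^l$ for $l\le n/2$. The result follows for $C_1\ge2C$. $\square$

### 6.3. Proof of Proposition 3.1

Write $L=L_j$, $\Lambda=\Lambda_j$ and $\mathbf A_Q=\mathbf B_Q^{-1/2}\mathbf H_Q\mathbf B_Q^{-1/2}$. All expectations below are conditional on the first sample.

*Concentration.* By (14), $\mathbf B_Q\succeq R_Q\mathbf I$. On $\Omega$, a retained cell satisfies $\|\mathbf H_Q-\mathbf B_Q\|\le3R_Q+2\tau_j$. Hence $\|\mathbf A_Q\|\le4+2\tau_j/R_Q\le6\Lambda$.

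By (11), the absolute values of the coefficients of $F_L$ add up to $1+T_L(3)\le2\cdot6^L$. The $l$-th derivative of $\mathbf A\mapsto\operatorname{tr}\mathbf A^i$, for $l\le i\le L$, is a sum of at most $L^l$ traces. Each is bounded by $k\|\mathbf A\|^{i-l}$ times the product of the norms of the directions. Since $\Lambda R_Q\ge\tau_j$, Lemma 2.1 applies with
$$a_{Q,l}=2k\,h_jR_Q^p\,(36\Lambda)^L(L/\tau_j)^l .$$
We have $L^2\sigma_j^2/\tau_j^2\le L^2/\log n\le L$, and $R_Q\le\Lambda^2\bar R_j$ by (14). It follows that
$$\operatorname{Var}S_j\le4k^2\,h_j\,\Lambda^{4p}(36\Lambda)^{2L}e^L\,\bar R_j^{2p}.$$

As $\log\Lambda\le C(1+|j-j_*|)$, the product $\Lambda^{4p}(36\Lambda)^{2L}e^L$ is at most $n^{Cc_1}$. Also $h_j\le n^{-1/(2t+2r+3)}$. For small $c_1$, Chebyshev's inequality gives
$$|S_j-\mathbb ES_j|\le\bar R_j^p\tag{22}$$
with probability at least $1-n^{-c}$. We work on this event.

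*Proof of (i).* The eigenvalues of $\mathbf A_Q$ are nonnegative. They are at most 1 if $\mathbf H_Q\preceq\mathbf B_Q$. Under either assumption of (i), $\operatorname{tr}F_L(\mathbf A_Q)\le2k$. Thus $\mathbb ES_j\le2k\bar R_j^p$, and level $j$ does not reject by (22).

*Proof of (ii).* For each cell, either $\mathbf A_Q\preceq\mathbf I$ or $L$ is even. So $F_L$ is nonnegative on the spectrum of $\mathbf A_Q$.

Suppose $\delta_Q>0$, and let $u$ be a unit vector with $u^t\mathbf H_Qu=-\delta_Q$. In both cases of (ii), $u^t\bar{\mathbf H}_Qu\le R_Q$, so $u^t\mathbf B_Qu\le3R_Q$. Hence
$$\lambda_{\min}(\mathbf A_Q)\le\frac{u^t\mathbf H_Qu}{u^t\mathbf B_Qu}\le-\frac{\delta_Q}{3R_Q}.$$
By (12), $G_Q(\mathbf H_Q)\ge c\,h_jL^{2p}\delta_Q^p$, and so $\mathbb ES_j\ge cL^{2p}\Delta_j^p$.

If level $j$ does not reject, (22) gives $\mathbb ES_j\le(2k+2)\bar R_j^p$. Therefore $\Delta_j\le C\bar R_j/L^2$, which is the claim. $\square$

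### 6.4. Proofs of the lemmas of Section 3.3

**Proof of Lemma 3.1.** (i) On each of the given intervals $I$, choose a smooth $w\ge0$ supported in $I$, with $|w^{(k)}|\le1$ and $\int w\ge ch^{k+1}$. For $g_0\in\mathcal M_k$, formula (4) gives
$$\int_I|g-g_0|\ge\int(g_0-g)\,w^{(k)}\ge c\,\epsilon h^{k+1}.$$
We sum over the intervals and use $\|\cdot\|_{\mathbb L^p(\mathbb R^+)}\ge\|\cdot\|_{\mathbb L^1(0,1)}$.

(ii) Let $\zeta_\xi=ah^{k+r}\sum_i\xi_i\zeta_{[i]}$, which is supported in $[1/4,1/2]$. Then $\sum_i\xi_iu_i=\zeta_\xi*\nu$. By the Cauchy–Schwarz inequality,
$$(\zeta_\xi*\nu)^2(z)\le|\nu|\big([z-\tfrac12,z-\tfrac14]\big)\,(\zeta_\xi^2*|\nu|)(z).$$
By (N2), the first factor is at most $C\,\mathbb P(z-\frac34\le V\le z)$. This is at most $C'f(z)$, because $g$ is bounded below on $[0,3/4]$. Dividing by $f$ and integrating gives the bound $C\|\zeta_\xi\|_2^2\le C'a^2h^{2k+2r+1}\sum_i\xi_i^2$. $\square$

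**Proof of Lemma 3.2.** Let $y_l=(1-\cos(l\pi/L))/2$ for $0\le l\le L$. Let $\lambda_l$ be the value at $-L^{-2}$ of the Lagrange basis polynomial attached to $y_l$. Then $P(-L^{-2})=\sum_l\lambda_lP(y_l)$ for every polynomial $P$ of degree at most $L$.

The sign of $\lambda_l$ is $(-1)^l=T_L(1-2y_l)$. By (11),
$$\sum_l|\lambda_l|=T_L(1+2L^{-2})\le\cosh2 .$$
Consider the measure with masses $\lambda_l^+$ at the points $y_l$, and the measure with mass 1 at $-L^{-2}$ and masses $\lambda_l^-$ at the points $y_l$. They have the same moments of orders $0,\dots,L$. Their common total mass is at most $(1+\cosh2)/2<3$. Normalizing them gives $\Pi_0$ and $\Pi_1$. $\square$
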